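\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\asto}{\xrightarrow{a.s.}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short proof of almost-sure convergence of iterates and multipliers
in stochastic sequential quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
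Curtis, Jiang, and Wang proved that, under a local Polyak--\L{}ojasiewicz
condition, the iterates, stationarity measures, and averaged Lagrange
multipliers of a stochastic sequential quadratic optimization (SQP) method
converge almost surely. This paper gives a short, self-contained proof. It
needs no model of a merit function, no condition on a merit parameter, no case
distinction between tangential and normal steps, and neither the
Robbins--Siegmund theorem nor a central limit theorem. Two telescoping sums and
the convergence of $L^2$-bounded martingales show that every limit point of the
iterates is stationary. The Polyak--\L{}ojasiewicz condition then serves only
to identify the limit. The multiplier guarantees follow from one matrix
identity, under fewer assumptions than before. Two examples show that a
boundary convention and a constant in the original statements need to be
corrected.
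\end{abstract}

\section{Introduction}\label{sec.introduction}

This paper concerns the minimization of a smooth function subject to nonlinear
equality constraints, when the constraints and their derivatives are known
exactly but the objective gradient can only be sampled. Berahas, Curtis,
Robinson, and Zhou \cite{BCRZ21} designed a sequential quadratic optimization
(SQP) method for this setting and analyzed it in expectation. For a variant
with prescribed step sizes, Curtis, Jiang, and Wang \cite{CJW23} obtained
almost-sure guarantees. Their main theorem \cite[Theorem~3.1]{CJW23} says that
iterates that are asymptotically confined to a ball on which a
Polyak--\L{}ojasiewicz (PL) condition holds must converge to its center. They
go on to prove convergence of the averaged Lagrange multipliers.

The proof in \cite{CJW23} is organized around the reduction in a quadratic
model of a merit function. Three lemmas from \cite{BCRZ21} relate this
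reduction to the decrease in the merit function, provided that two parameters
are small enough. The Robbins--Siegmund theorem \cite{RS71} makes the reduction
vanish along a subsequence. A three-part lemma, with cases according to the
relative sizes of the tangential and normal steps, bounds the search direction
by the reduction, and a last estimate bounds the reduced gradient by the search
direction. For other stochastic SQP methods, almost-sure convergence of a
stationarity measure is proved in \cite{FNMK22,Na25,NM22,WFN26}, each time
through a penalty function or an augmented Lagrangian with suitably chosen
parameters. It is known that such parameters can be confined to the analysis
\cite{NM22,One24,WFN26}.

Our first contribution is a proof of the main theorem of \cite{CJW23} that
does without this apparatus. The constraint violation obeys a recursion of its
own, which makes it summable against the step sizes whatever the objective may
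be. Up to a summable perturbation, the method is therefore a preconditioned
stochastic-gradient method, and the usual descent inequality for the objective
yields the squared reduced gradient directly. A brief pathwise argument turns
summability into convergence. The proof consists of one formula for the step,
two short lemmas, and a passage to a limit point.

Our second contribution is a similar shortening for the multipliers. The
analysis in \cite[\S4]{CJW23} assumes that the Hessian approximation and a
related matrix are Lipschitz functions of the iterate, and it treats averages
by a martingale central limit theorem under four further conditions on the
noise. We need none of these hypotheses.

Our statements depart from those of \cite{CJW23} in two other respects, both of
which are forced. Convergence of the iterates requires a convention at points
where the ball meets the boundary of the open set containing the iterates, and
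one constant in the multiplier bound must in general be enlarged.
Section~\ref{sec.examples} shows that the statements are false without these
corrections.

\subsection{Notation}

The norm $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of
a matrix. For a matrix $A$ of full column rank, $\sigma_{\min}(A)$ is its least
singular value and $A^\dagger := (A^TA)^{-1}A^T$, so that
$\|A^\dagger\| = 1/\sigma_{\min}(A)$. The closure and boundary of a set $\Xcal$
are written $\overline\Xcal$ and $\partial\Xcal$. We set $\N := \{1,2,\dots\}$
and write $\asto$ for almost-sure convergence.

\subsection{Mathematical Background}

The one probabilistic limit theorem that we use is the convergence of
$L^2$-bounded martingales, in the following textbook form.

\begin{lemma}[see {\cite[\S12.1]{Wil91}}]\label{lem.martingale}
Let $\{\Fcal_k\}$ be a filtration. For each $k \in \N$, let $W_k$ be an
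$\Fcal_{k+1}$-measurable random vector with $\E[W_k \mid \Fcal_k] = 0$. If
$\sum_k \E[\|W_k\|^2] < \infty$, then $\sum_k W_k$ converges almost surely.
\end{lemma}

For averages we also use Kronecker's lemma \cite[\S12.7]{Wil91}: if
$\sum_j w_j/j$ converges, then $\frac1N \sum_{j=1}^N w_j \to 0$.

The individual ideas in our proof have precedents. Lemma~\ref{lem.stationarity}
is a one-threshold form of the crossing argument of Bertsekas and Tsitsiklis
\cite{BT00}. The use of Lemma~\ref{lem.martingale} to make that argument
pathwise follows Orabona's treatment of the unconstrained case \cite{Ora20},
and analogous steps for SQP methods appear in \cite{FNMK22,Na25,WFN26}. That
the constraint violation decays independently of the objective is classical for
continuous-time methods \cite{Yam80}; see \cite{GF26} for the link between such
methods and SQP. What we offer is the short route that results from combining
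these ideas.

\subsection{Outline}

Section~\ref{sec.algorithm} describes the setting. The main theorem is proved
in Section~\ref{sec.primal} and the multiplier guarantees in
Section~\ref{sec.multipliers}. Section~\ref{sec.examples} contains the two
examples, on which no proof depends, and Section~\ref{sec.conclusion}
concludes.

\section{Problem and Algorithm Descriptions}\label{sec.algorithm}

Let $f : \R^n \to \R$ and $c : \R^n \to \R^m$ be continuously differentiable,
with $m \leq n$, and consider
\[
  \min_{x \in \R^n}\ f(x) \quad \text{subject to} \quad c(x) = 0.
\]
A pair $(x,y)$ is \emph{stationary} if $\nabla f(x) + \nabla c(x)y = 0$ and
$c(x) = 0$, where $\nabla c(x) \in \R^{n \times m}$. In that case $x$ is a
\emph{primal stationary point}.

The algorithm starts from a fixed point $X_1$. In iteration $k$ it obtains a
gradient estimate $G_k$ and a symmetric matrix $H_k$, and then computes
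\begin{equation}\label{eq.system}
  \begin{bmatrix} H_k & \nabla c(X_k) \\ \nabla c(X_k)^T & 0 \end{bmatrix}
  \begin{bmatrix} D_k \\ Y_k \end{bmatrix}
  = -\begin{bmatrix} G_k \\ c(X_k) \end{bmatrix},
  \qquad X_{k+1} = X_k + \alpha_k D_k.
\end{equation}
The step sizes are prescribed positive numbers with
\begin{equation}\label{eq.alpha}
  \sum_{k=1}^\infty \alpha_k = \infty \quad \text{and} \quad
  \sum_{k=1}^\infty \alpha_k^2 < \infty.
\end{equation}
Let $(D_k^\true,Y_k^\true)$ solve the same linear system with $\nabla f(X_k)$
in place of $G_k$. Let $\Delta_k := \nabla f(X_k) - G_k$, and let $\Fcal_k$ be
the $\sigma$-algebra generated by $G_1,\dots,G_{k-1}$. The following are
Assumptions~2.1, 2.3, and~2.4 of \cite{CJW23}.

\begin{assumption}\label{ass.opt}
The iterates lie in an open convex set $\Xcal$ on which
\[
  f \geq f_{\inf}, \quad \|\nabla f\| \leq \kappa_{\nabla f}, \quad
  \|c\| \leq \kappa_c, \quad \sigma_{\min}(\nabla c) \geq r > 0,
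\]
and on which $\nabla f$, $c$, and $\nabla c$ are Lipschitz continuous with
constants $L_{\nabla f}$, $L_c$, and $\Gamma$, respectively.
\end{assumption}

\begin{assumption}\label{ass.g}
There is a constant $\sigma > 0$ such that $\E[\Delta_k \mid \Fcal_k] = 0$ and
$\E[\|\Delta_k\|^2 \mid \Fcal_k] \leq \sigma^2$ for every $k$.
\end{assumption}

\begin{assumption}\label{ass.H}
There are constants $\kappa_H \geq \zeta > 0$ such that every $H_k$ is
$\Fcal_k$-measurable, has $\|H_k\| \leq \kappa_H$, and satisfies
$u^TH_ku \geq \zeta\|u\|^2$ for $u \in \Null(\nabla c(X_k)^T)$.
\end{assumption}

In \cite{CJW23} the step sizes are
$\alpha_k = \beta_k\tau\xi/(\tau L_{\nabla f} + \Gamma)$, where
$\{\beta_k\} \subset (0,1]$ has $\sum_k \beta_k = \infty$ and
$\sum_k \beta_k^2 < \infty$. This is a special case of \eqref{eq.alpha}.
Assumption~2.2 of that paper restricts the positive constants $\tau$ and $\xi$;
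we do not impose it.

For $x \in \overline\Xcal$, let the columns of $Z(x)$ be an orthonormal basis
of $\Null(\nabla c(x)^T)$. (If $m = n$, terms involving $Z$ are zero.) We
measure stationarity by
\[
  s(x) := \|Z(x)^T\nabla f(x)\|^2 + \|c(x)\|,
\]
which vanishes exactly at the primal stationary points. Both terms of $s$ are
\emph{uniformly continuous} on $\overline\Xcal$. Indeed, since
$\|Z^T\nabla f\| = \|(I - \nabla c\,\nabla c^\dagger)\nabla f\|$, they are
continuous functions of the triple $(\nabla f, c, \nabla c)$. This triple is
Lipschitz in $x$, and it stays in the compact set given by the bounds in
Assumption~\ref{ass.opt} together with $\|\nabla c\| \leq L_c$.

\section{Convergence of primal iterates}\label{sec.primal}

We begin by solving \eqref{eq.system} with the standard null-space method, as
is also done in \cite{CJW23}. Write $f_k$, $\nabla f_k$, $c_k$, $A_k$, and
$Z_k$ for the values of $f$, $\nabla f$, $c$, $\nabla c$, and $Z$ at $X_k$, and
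set
\begin{equation}\label{eq.BM}
  B_k := Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T \quad \text{and} \quad
  M_k := A_k^\dagger(I - H_kB_k).
\end{equation}
With $V_k := -(A_k^\dagger)^Tc_k$, the second block row of \eqref{eq.system}
says that $D_k - V_k$ lies in the range of $Z_k$. Multiplying the first block
row by $Z_k^T$ then gives $D_k - V_k = -B_k(G_k + H_kV_k)$, and multiplying it
by $A_k^\dagger$ gives $Y_k = -A_k^\dagger(G_k + H_kD_k)$. Thus
\begin{equation}\label{eq.solution}
  D_k = -B_kG_k - M_k^Tc_k \quad \text{and} \quad
  Y_k = M_k\big(H_k(A_k^\dagger)^Tc_k - G_k\big).
\end{equation}
In particular, $B_k$ and $M_k$ are blocks of the inverse of the matrix in
\eqref{eq.system}, so they are $\Fcal_k$-measurable. The eigenvalues of
$Z_k^TH_kZ_k$ lie in $[\zeta,\kappa_H]$, so for every $v \in \R^n$ we have
\begin{equation}\label{eq.B}
  v^TB_kv \geq \kappa_H^{-1}\|Z_k^Tv\|^2 \quad \text{and} \quad
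  \|B_kv\| \leq \zeta^{-1}\|Z_k^Tv\|.
\end{equation}
Let $\kappa_M$ be any constant that bounds all of the norms $\|M_k\|$; the
value $r^{-1}(1 + \kappa_H/\zeta)$ always serves. Then, with
$\kappa_d := \zeta^{-1}\kappa_{\nabla f} + \kappa_M\kappa_c$,
\begin{equation}\label{eq.D}
  D_k = D_k^\true + B_k\Delta_k \quad \text{and} \quad
  \|D_k^\true\| \leq \zeta^{-1}\|Z_k^T\nabla f_k\| + \kappa_M\|c_k\|
  \leq \kappa_d.
\end{equation}

Two lemmas lead to the main theorem. The first deals with the constraints and
the objective one after the other.

\begin{lemma}\label{lem.summable}
Under Assumptions~\ref{ass.opt}--\ref{ass.H},
$\sum_k \alpha_k s(X_k) < \infty$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq.B}, \eqref{eq.D}, and Assumption~\ref{ass.g}, $\E[\|D_k\|^2]$ is
bounded uniformly in $k$. In particular each $f_k$ is integrable, because $f$
is Lipschitz on $\Xcal$. Since $\alpha_k \to 0$, we may start all sums at an
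index beyond which $\alpha_k \leq 1$. Taylor's theorem on the convex set
$\Xcal$ and the equation $A_k^TD_k = -c_k$ give
\begin{align}
  \|c_{k+1}\| &\leq (1 - \alpha_k)\|c_k\|
    + \tfrac12\Gamma\alpha_k^2\|D_k\|^2, \label{eq.c} \\
  f_{k+1} &\leq f_k + \alpha_k\nabla f_k^TD_k
    + \tfrac12L_{\nabla f}\alpha_k^2\|D_k\|^2. \label{eq.f}
\end{align}
Taking expectations in \eqref{eq.c} yields
\[
  \alpha_k\E[\|c_k\|] \leq \E[\|c_k\|] - \E[\|c_{k+1}\|] + O(\alpha_k^2),
\]
and summing shows that $\sum_k \alpha_k\E[\|c_k\|] < \infty$. Next,
$\E[D_k \mid \Fcal_k] = -B_k\nabla f_k - M_k^Tc_k$ by \eqref{eq.solution}.
Taking expectations in \eqref{eq.f} and using \eqref{eq.B} therefore yields
\[
  \kappa_H^{-1}\alpha_k\E[\|Z_k^T\nabla f_k\|^2]
  \leq \E[f_k] - \E[f_{k+1}]
  + \kappa_{\nabla f}\kappa_M\alpha_k\E[\|c_k\|] + O(\alpha_k^2).
\]
The last two terms are summable and $f_k \geq f_{\inf}$, so the left-hand side
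is summable. Hence the nonnegative random variable $\sum_k \alpha_k s(X_k)$ has
finite expectation.
\end{proof}

The second lemma passes from summability to convergence.

\begin{lemma}\label{lem.stationarity}
Under Assumptions~\ref{ass.opt}--\ref{ass.H}, $\{s(X_k)\} \asto 0$.
\end{lemma}

\begin{proof}
We have $\E[\|\alpha_kB_k\Delta_k\|^2] \leq \alpha_k^2\sigma^2/\zeta^2$. By
Lemmas~\ref{lem.martingale} and~\ref{lem.summable}, the series
$\sum_k \alpha_kB_k\Delta_k$ and $\sum_k \alpha_k s(X_k)$ thus converge almost
surely. Fix an outcome for which both converge, and fix $\eta > 0$. For each
$k$, let $\ell = \ell(k)$ be the first index $\ell \geq k$ with
$s(X_\ell) \leq \eta$; it exists because $\sum_k \alpha_k = \infty$. Since
$s(X_i) > \eta$ for $k \leq i < \ell$, it follows from \eqref{eq.D} that
\[
  \|X_\ell - X_k\| \leq \frac{\kappa_d}{\eta}\sum_{i=k}^{\ell-1}\alpha_is(X_i)
  + \bigg\|\sum_{i=k}^{\ell-1}\alpha_iB_i\Delta_i\bigg\|.
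\]
By the Cauchy criterion, the right-hand side tends to zero as $k \to \infty$.
Uniform continuity of $s$ now gives $\limsup_k s(X_k) \leq \eta$, and $\eta$
was arbitrary.
\end{proof}

We can now prove \cite[Theorem~3.1]{CJW23}. The function
$\phi_\tau(x) := \tau f(x) + \|c(x)\|_1$ enters only because that theorem is
phrased in terms of it.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{ass.opt}--\ref{ass.H} hold, let $\tau$, $\mu$, and
$\epsilon$ be positive, and let $x_\star \in \Xcal$ satisfy $c(x_\star) = 0$.
With $\Bcal := \{x \in \R^n : \|x - x_\star\| \leq \epsilon\}$, suppose that
\begin{equation}\label{eq.PL}
  0 < \phi_\tau(x) - \phi_\tau(x_\star)
  \leq \mu\big(\tau\|Z(x)^T\nabla f(x)\|^2 + \|c(x)\|\big)
  \quad \text{for all } x \in (\Xcal \cap \Bcal) \setminus \{x_\star\}.
\end{equation}
If $\limsup_k \|X_k - x_\star\| \leq \epsilon$ almost surely, then
\[
  \{\phi_\tau(X_k)\} \asto \phi_\tau(x_\star) \quad \text{and} \quad
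  \left\{\begin{bmatrix} \nabla f(X_k) + \nabla c(X_k)Y_k^\true \\ c(X_k)
  \end{bmatrix}\right\} \asto 0.
\]
Moreover, $\{X_k\} \asto x_\star$ and $x_\star$ is a primal stationary point,
with the convention that the strict inequality in \eqref{eq.PL} also applies at
the points of $\Bcal \cap \partial\Xcal$, if there are any.
\end{theorem}

\begin{proof}
Fix an outcome for which $s(X_k) \to 0$ and
$\limsup_k \|X_k - x_\star\| \leq \epsilon$. Then $c_k \to 0$, and
$\nabla f_k + A_kY_k^\true = -H_kD_k^\true \to 0$ by \eqref{eq.D}.

The sequence $\{X_k\}$ is bounded. Any limit point $\bar x$ lies in
$\overline\Xcal \cap \Bcal$ and has $s(\bar x) = 0$, so the right-hand side of
\eqref{eq.PL} vanishes at $\bar x$. The points $x_\star + t(\bar x - x_\star)$
with $0 \leq t < 1$ lie in $\Xcal \cap \Bcal$, so by continuity \eqref{eq.PL}
holds at $\bar x$ with $\leq$ in place of $<$. Hence
$\phi_\tau(\bar x) = \phi_\tau(x_\star)$ for every limit point $\bar x$, which
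shows that $\phi_\tau(X_k) \to \phi_\tau(x_\star)$. Finally, the strict
inequality forces $\bar x = x_\star$. Thus $X_k \to x_\star$ and
$s(x_\star) = 0$.
\end{proof}

The convention in the theorem is void when $\Bcal \subset \Xcal$. It also holds
when \eqref{eq.PL} is imposed on the whole ball, which is how the same
neighborhood is defined in \cite[\S4]{CJW23}. It is not spelled out in
\cite[Theorem~3.1]{CJW23}, but Example~\ref{ex.boundary} shows that it cannot
be dropped.

The proof gives more than was stated. The stationarity measure vanishes without
\eqref{eq.PL} and without confinement to a ball. For $\{X_k\} \asto x_\star$,
one may replace \eqref{eq.PL} by the condition that $\overline\Xcal \cap \Bcal$
contains no primal stationary point other than $x_\star$. Lastly, the event
$\{\limsup_k \|X_k - x_\star\| \leq \epsilon\}$ need not have probability one:
the conclusions hold for almost every outcome in it.

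\section{Convergence of Lagrange multipliers}\label{sec.multipliers}

Since $Z_k^TA_k = 0$, the definitions \eqref{eq.BM} give $B_kA_k = 0$, and
hence
\begin{equation}\label{eq.MA}
  M_kA_k = I.
\end{equation}
This identity lets us compare $Y_k$ with an optimal multiplier without knowing
how $M_k$ varies with $k$. The resulting bounds correspond to Theorem~4.1 and
Corollary~4.1 of \cite{CJW23}, and they hold in every iteration.

\begin{theorem}\label{thm.multiplier}
Let Assumptions~\ref{ass.opt}--\ref{ass.H} hold, let $(x_\star,y_\star)$ be
stationary with $x_\star \in \Xcal$, and set
$\kappa_y := \kappa_M(\kappa_HL_cr^{-1} + L_{\nabla f} + \Gamma\|y_\star\|)$.
Then, for every $k \in \N$,
\[
  \|Y_k^\true - y_\star\| \leq \kappa_y\|X_k - x_\star\|
  \quad \text{and} \quad
  \|Y_k - y_\star\| \leq \kappa_y\|X_k - x_\star\| + \kappa_M\|\Delta_k\|.
\]
\end{theorem}

\begin{proof}
By \eqref{eq.solution}, \eqref{eq.MA}, and stationarity of $(x_\star,y_\star)$,
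\begin{equation}\label{eq.y}
  Y_k^\true - y_\star = M_k\Big(H_k(A_k^\dagger)^T\big(c_k - c(x_\star)\big)
  + \big(\nabla f(x_\star) - \nabla f_k\big)
  + \big(\nabla c(x_\star) - A_k\big)y_\star\Big).
\end{equation}
The three Lipschitz conditions of Assumption~\ref{ass.opt} give the first
bound. The second follows because $Y_k = Y_k^\true + M_k\Delta_k$.
\end{proof}

To compare constants, suppose as in \cite{CJW23} that
$\|M_k - M_\star\| \leq L_{\mathcal M}\|X_k - x_\star\|$, where $M_\star$ is a
matrix of the form \eqref{eq.BM} at $x_\star$, so that
$y_\star = -M_\star\nabla f(x_\star)$. The last term of \eqref{eq.y} is then
$M_k(\nabla c(x_\star) - A_k)y_\star = (M_\star - M_k)\nabla f(x_\star)$, so
the summand $\kappa_M\Gamma\|y_\star\|$ of $\kappa_y$ may be replaced by
$\kappa_{\nabla f}L_{\mathcal M}$. With $\kappa_M = r^{-1}$, this is exactly
the bound stated in \cite{CJW23}. That value of $\kappa_M$ is valid when
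$H_k = I$, for instance. It is not valid in general, because the projection
$I - H_kB_k$ can be oblique; see Example~\ref{ex.constant}.

It remains to average out the noise. The next theorem corresponds to
Theorem~4.2 and Corollary~4.3 of \cite{CJW23}.

\begin{theorem}\label{thm.average}
In the setting of Theorem~\ref{thm.multiplier}, fix $\bar k \in \N$. For
$k \geq \bar k$, let $N_k := k - \bar k + 1$ and
$Y_k^\avg := N_k^{-1}\sum_{i=\bar k}^k Y_i$. Then
\[
  \E[\|Y_k^\avg - y_\star\|]
  \leq \frac{\kappa_y}{N_k}\sum_{i=\bar k}^k\E[\|X_i - x_\star\|]
  + \frac{\kappa_M\sigma}{\sqrt{N_k}}.
\]
If $\{X_k\} \asto x_\star$, as in Theorem~\ref{thm.main}, then
$\{Y_k^\true\} \asto y_\star$ and $\{Y_k^\avg\} \asto y_\star$.
\end{theorem}

\begin{proof}
Let $S_k := \sum_{i=\bar k}^k M_i\Delta_i$. Since
$Y_i = Y_i^\true + M_i\Delta_i$, Theorem~\ref{thm.multiplier} gives
\begin{equation}\label{eq.avg}
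  \|Y_k^\avg - y_\star\|
  \leq \frac{\kappa_y}{N_k}\sum_{i=\bar k}^k\|X_i - x_\star\|
  + \frac{\|S_k\|}{N_k}.
\end{equation}
The terms of $S_k$ are martingale differences, hence orthogonal in $L^2$. Thus
$\E[\|S_k\|^2] \leq N_k\kappa_M^2\sigma^2$, and the bound in expectation
follows by the Cauchy--Schwarz inequality. By Lemma~\ref{lem.martingale}, the
series $\sum_{i \geq \bar k} M_i\Delta_i/N_i$ converges almost surely, so
$\{S_k/N_k\} \asto 0$ by Kronecker's lemma. If $X_k \to x_\star$, then the
other term on the right of \eqref{eq.avg} is a running mean of a null sequence,
and $Y_k^\true \to y_\star$ by Theorem~\ref{thm.multiplier}.
\end{proof}

\section{Analytical demonstrations}\label{sec.examples}

The examples in this section justify the two corrections. Both satisfy the
standing assumptions of \cite{CJW23}, including Assumption~2.2 there with the
indicated parameters, and both use the step sizes of that paper.

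\begin{example}[The boundary convention]\label{ex.boundary}
Identify $\R^2$ with $\mathbb C$, and take $f = 0$, $c(z) = e^z - 1$,
$G_k = 0$, $H_k = I$, and
\[
  \Xcal = \{z : |\re z| < 1,\ -1 < \im z < 2\pi\},
\]
so that $r = 1/e$ and $\Gamma = e$. The only zero of $c$ in $\Xcal$ is
$x_\star = 0$, and $\phi_\tau = \|c\|_1$. Hence \eqref{eq.PL} holds with
$\mu = 2$ and $\epsilon = 7$, for which $\Xcal \subset \Bcal$.

Write $X_k = 2\pi\mathrm i + w_k$ with $w_1 = -\mathrm i/2$, and let
$\alpha_k \leq \frac12$. The direction is $D_k = e^{-w_k} - 1$. If
$|w_k| \leq \frac12$ and $\im w_k < 0$, then $|D_k + w_k| \leq |w_k|^2$ and
$|\im D_k| \leq \sqrt e\,|\im w_k|$, so that
\[
  |w_{k+1}| \leq (1 - \tfrac12\alpha_k)|w_k| \quad \text{and} \quad
  \im w_{k+1} < 0.
\]
The iterates therefore stay in $\Xcal \cap \Bcal$, yet they converge to
$2\pi\mathrm i \neq x_\star$. Furthermore, $|D_k| \leq \frac34$ and
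$|D_k| \leq \sqrt e\,|c_k|$, so $|D_k|^2 \leq 2\|c_k\|_1$. This gives
\cite[Assumption~2.2]{CJW23} with $(\tau,\xi,\nu) = (\frac14,1,\frac12)$, and
the resulting step sizes do satisfy $\alpha_k \leq \frac12$.
\end{example}

\begin{example}[The multiplier constant]\label{ex.constant}
Let $\{\iota_k\}$ be independent uniform signs, let $\Xcal = (-2,2)^2$, and
take
\[
  f(u,v) = \tfrac12v^2, \quad c(u,v) = u, \quad
  H_k = \begin{bmatrix} 5 & 2 \\ 2 & 1 \end{bmatrix}, \quad
  G_k = \nabla f(X_k) + \begin{bmatrix} 0 \\ \iota_k \end{bmatrix}.
\]
Here $r = 1$ and $(x_\star,y_\star) = (0,0)$. Start from $X_1 = x_\star$, with
$(\tau,\xi) = (1,\frac12)$. The iterates $(u_k,v_k)$ satisfy $u_k = 0$ and
$v_{k+1} = (1 - \alpha_k)v_k - \alpha_k\iota_k$, so they stay in $\Xcal$. Both
$H_k$ and $M_k = [\,1\ \ {-2}\,]$ are constant, so
\cite[Assumption~4.1]{CJW23} holds as well. The bound of
\cite[Theorem~4.1]{CJW23} would give
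$|Y_1 - y_\star| \leq r^{-1}\|\Delta_1\| = 1$, whereas $Y_1 = 2\iota_1$.
\end{example}

\section{Conclusion}\label{sec.conclusion}

The almost-sure guarantees of Curtis, Jiang, and Wang can be proved with the
tools used for the unconstrained stochastic-gradient method. The constraints
add only the recursion \eqref{eq.c} for the primal iterates and the identity
\eqref{eq.MA} for the multipliers. The restrictions on the merit and ratio
parameters, the continuity assumptions on the Hessian approximations, and the
central-limit conditions on the noise are all unnecessary.

\end{document}
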